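# The $n^{3/4}$ barrier for discrete TripleSpin matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The TripleSpin theorem of Choromanski et al. concerns the $k=md$ numbers that $m$ rows of a structured matrix produce on a $d$-dimensional subspace. It says that, given the first two blocks of the matrix, these numbers are nearly Gaussian on every convex set. When the last block is built from $n$ random signs, the original proof reaches $k\approx n^{2/7}$, and the best known Berry–Esseen bound reaches $k\approx n^{1/2}$. We show that the true limit is $n^{3/4}$, up to logarithmic factors. Every $k$-dimensional linear image of $n$ random signs is at convex-set distance $\tilde\Omega(\min\{1,\,k/n+k^2/n^{3/2}\})$ from every nondegenerate centered Gaussian. Slightly above $k=n^{3/4}$ the distance tends to $1$. Conversely, $HD_3HD_2HD_1$ with randomly sampled rows has error $\tilde O(\sqrt d\,k^{5/4}/n+k^2/n^{3/2})$ for $d\le n^{1/8}$. This matrix therefore reaches the best exponent available to the whole discrete family.

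## 1 Introduction

Suppose that an algorithm multiplies its data by a Gaussian matrix, and that we replace this matrix by a fast product $M_3M_2M_1$. The TripleSpin framework [1] justifies such replacements by a single principle. Fix $m$ rows and an orthonormal basis of a $d$-dimensional input space, and collect the $k=md$ outputs in a vector $q$. For most choices of $M_1$ and $M_2$, the randomness of $M_3$ alone makes $q$ close to a Gaussian vector on all convex sets.

If $M_3$ is built from Gaussian variables, then $q$ is exactly Gaussian given $M_1,M_2$. The central limit theorem is needed for the discrete members of the family, such as the matrix $HD_3HD_2HD_1$ of [2], whose last block uses $n$ random signs. We ask how large $k$ can be for these.

The table omits logarithmic factors.

| Source | Error on convex sets | Range of $k$ |
|---|---|---|
| [1], using Bentkus [3] | $\le k^{7/4}/n^{1/2}$ | up to $n^{2/7}$ |
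| using Fang and Koike [4] | $\le k^{5/4}/n^{1/2}$ | up to $n^{2/5}$ |
| using Zhilova [5] | $\le k/n^{1/2}$ | up to $n^{1/2}$ |
| Theorem 4.3 (sampled rows, $d\le n^{1/8}$) | $\le \sqrt d\,k^{5/4}/n+k^2/n^{3/2}$ | up to $n^{3/4}$ |
| Theorem 4.1 (every discrete member) | $\ge \min\{1,\,k/n+k^2/n^{3/2}\}$ | not beyond $n^{3/4}$ |

The lower bound uses only that $q$ is linear in the signs, so no choice of $M_1$ and $M_2$ avoids it. Equivalently, a linear map needs about $k^{4/3}$ random signs to imitate $k$ Gaussians on convex sets.

The obstruction is the fourth cumulant. A quartic polynomial detects it, but that polynomial is not convex. The main step of the lower bound replaces it by a convex Lipschitz function, for an arbitrary linear map. The difficulty in the upper bound is that the discrete law must be smoothed at a scale much finer than the effect of flipping one sign.

## 2 Related work

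The framework of [1] was developed further in [6]. Single coordinates of two randomized Hadamard blocks are studied in [7, 8]. The paper [8] also treats a fixed number of coordinates after three blocks. For comparison, a rescaled $m\times d$ block of a Haar orthogonal matrix is asymptotically Gaussian in total variation when $md=o(n)$ [9].

The dimension factor in Bentkus's inequality [3] was recently removed by Ling [10] and Zhilova [5]. For a sum $\sum_t r_tw_t$ with random signs $r_t$ and identity covariance, [5, Theorem 1.1] bounds the error by $10.9(\sum_t|w_t|^4)^{1/2}$. Since $\sum_t|w_t|^4\ge k^2/n$, this gives nothing beyond $k=\sqrt n$. The lower bounds in [4, 5] exhibit particular bad distributions, whereas ours holds for every choice of the vectors $w_t$.

For $k=1$, Klartag and Sodin [11] proved that typical weights give error $O(1/n)$. Our results are high-dimensional counterparts of their theorem. Gaussian marginals of polynomially large dimension are known for log-concave measures [12], which have no lattice effects.

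We borrow the following ideas.

- The Hermite formula for the $\chi^2$-divergence is used in [13]. We write it through the Bargmann transform [14].
- Bounding exponential moments by transportation goes back to [15].
- Iterating the matrix Khintchine inequality goes back to [16].
- Our smoothing step combines convexity with Gaussian noise, as does [5], and uses Tweedie's formula [17].
- Passing from signs to sparse signs is a familiar device of Littlewood–Offord theory [18].

## 3 The discrete TripleSpin-family

Throughout, $n$ exceeds a universal constant, $\ell=\log n$, and $c,C$ denote positive universal constants. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. The vector $G$ is standard Gaussian with law $\gamma$, and $G_\Sigma\sim\mathcal N(0,\Sigma)$. For random vectors $X,Y$ put
$$\Delta(X,Y)=\sup_{S\text{ convex, Borel}}\big|\mathbb P[X\in S]-\mathbb P[Y\in S]\big| .$$

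The last block $M_3$ of a TripleSpin-matrix depends linearly on a seed $r$ [1, Section 3, Condition 3]. We call the matrix *discrete* if $r$ is uniform on $\{-1,1\}^n$. Given $M_1$ and $M_2$, the output vector is then
$$q=Ar\qquad\text{for a fixed }A\in\mathbb R^{k\times n}.$$

**Definition 1 ($(\eta,\epsilon)$-guarantee; [1, Definitions 3 and 4]).** The vector $q$ has the $(\eta,\epsilon)$-guarantee if $\Delta(q,G_\Sigma)\le\eta$ for some $\Sigma$ with unit diagonal and off-diagonal entries at most $\epsilon$ in absolute value.

Invertible linear maps preserve $\Delta$, which suggests the following normalization.

**Definition 2 (frames).** A *frame* is a sequence $w_1,\dots,w_n\in\mathbb R^k$ with $\sum_tw_tw_t^\top=I$. We associate with it
$$Z=\sum_tr_tw_t,\qquad T=\sum_tw_t^{\otimes4},\qquad \kappa=|T|=\Big(\sum_{s,t}(w_s\cdot w_t)^4\Big)^{1/2}.$$

**Lemma 1.** *Every frame satisfies $\max\{k^2/n^2,\;k^4/n^3\}\le\kappa^2\le k$.*

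**Definition 3 ($\sigma$-regular frames).** Let $1/n\le\sigma\le1/2$. A frame is $\sigma$-regular if it satisfies two conditions.

> **Condition 1:** $\sum_{t\in J}(w_t\cdot b)^2\le|b|^2/\ell$ for all $b\in\mathbb R^k$ and all sets $J$ of at most $k\ell^4$ indices.
>
> **Condition 2:** $\sum_t\sin^2(w_t\cdot b)\ge k\ell^2$ whenever $k\ell^3/2\le|b|^2\le k\ell^2/\sigma^2$.

Condition 1 says that no direction depends mainly on a few signs. Condition 2 excludes lattice structure down to scale $\sigma$.

## 4 Theoretical results

We begin with the lower bound.

**Theorem 4.1 (the barrier).** *Let $A$ be any real $k\times n$ matrix, let $r$ be uniform on $\{-1,1\}^n$, and let $\Sigma$ be any positive definite $k\times k$ matrix. Then*
$$\Delta(Ar,G_\Sigma)\ \ge\ \ell^{-68}\min\Big\{1,\ \frac kn+\frac{k^2}{n^{3/2}}\Big\}.$$
*Moreover, for every $\delta\in(0,1)$ there is a constant $C_\delta$ such that $\Delta(Ar,G_\Sigma)\ge1-\delta$ whenever $k\ge C_\delta\, n^{3/4}\ell^{132}$.*

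**Remark 1.** If $\Sigma$ is singular, project onto its range and apply the theorem with $\operatorname{rank}\Sigma$ in place of $k$. In Definition 1,
$$\operatorname{rank}\Sigma\ge(\operatorname{tr}\Sigma)^2/|\Sigma|^2\ge k/(1+k\epsilon^2).$$
So for $\epsilon\le k^{-1/2}$, singular covariances change only the constants.

For regular frames, the fourth cumulant and the scale $\sigma$ are the only sources of error.

**Theorem 4.2 (regular frames).** *Every $\sigma$-regular frame satisfies*
$$\Delta(Z,G)\le C\big(\kappa+\sigma k^{1/4}\sqrt\ell\,\big).$$

Now let $n$ be a power of two, $H$ the normalized Walsh–Hadamard matrix, and $D_1,D_2,D_3$ independent diagonal matrices of random signs. Permuting rows preserves membership in the TripleSpin-family, so we may use any $m$ rows.

**Theorem 4.3 (three Hadamard blocks reach the barrier).** *Let $d\le n^{1/8}$ and $k=md\le n^{3/4}$. Let $X\in\mathbb R^{n\times d}$ have orthonormal columns, let $R$ be a uniformly random set of $m$ rows, and put*
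$$q=\sqrt n\,(HD_3HD_2HD_1X)_R\in\mathbb R^{m\times d}.$$
*With probability at least $1-n^{-10}$ over $R,D_1,D_2$, the conditional law of $q$ has the $(\eta,\epsilon)$-guarantee with*
$$\eta=C\Big(\ell^{9}\,\frac{\sqrt d\,k^{5/4}}{n}+\ell^2\,\frac{k^2}{n^{3/2}}\Big),\qquad \epsilon=\frac{C\ell^{3/2}}{\sqrt n}.$$
*One can take for $\Sigma$ the conditional covariance of $q$, and $\frac12I\preceq\Sigma\preceq2I$.*

Thus, for $d\le n^{1/8}$, the error of this matrix tends to $0$ when $k\le n^{3/4}/\ell^8$. The error of every discrete matrix tends to $1$ when $k\ge n^{3/4}\ell^{133}$. In the range $(dn)^{2/3}\le k\le n^{3/4}$, the best error in the family is $k^2/n^{3/2}$ up to logarithmic factors. For bounded $k$ it is $1/n$ up to logarithmic factors, compared with the $n^{-2/5}$ stated in [1].

**Remark 2.** Like [1, Theorem 5.1], these results concern the law of $q$ given the first two blocks. Theorem 4.1 makes no claim about the law averaged over those blocks. It shows that the route of [1] to cross-polytope hashing, which passes through all convex sets, cannot handle substantially more than $n^{3/4}$ rows. It does not show that the hash itself fails.

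**Remark 3.** We have not optimized the logarithms. For $k<(dn)^{2/3}$ our two bounds differ by a further factor of at most $\sqrt d\,k^{1/4}$. We do not know whether the restriction $d\le n^{1/8}$ in Theorem 4.3 is needed.

## References

1. K. Choromanski, F. Fagan, C. Gouy-Pailler, A. Morvan, T. Sarlos, J. Atif. TripleSpin – a generic compact paradigm for fast machine learning computations. arXiv:1605.09046.
2. A. Andoni, P. Indyk, T. Laarhoven, I. Razenshteyn, L. Schmidt. Practical and optimal LSH for angular distance. NIPS, 2015.
3. V. Bentkus. A Lyapunov-type bound in $\mathbb R^d$. *Theory Probab. Appl.* 49, 2005.
4. X. Fang, Y. Koike. Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. arXiv:2009.00339.
5. M. Zhilova. Sharp and explicit Berry–Esseen inequalities over convex sets. arXiv:2611.13106.
6. M. Bojarski et al. Structured adaptive and random spinners for fast machine learning computations. AISTATS, 2017.
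7. T. Zilca, G. Mendelson. Approximating uniform random rotations by two-stage structured Hadamard rotations in high dimensions. arXiv:2604.23418.
8. R. Ben-Basat, W. Kuszmaul, M. Mitzenmacher, A. Portnoy, S. Vargaftik. Quantizing with randomized Hadamard transforms: efficient heuristic now proven. arXiv:2605.06014.
9. K. Stewart. Total variation approximation of random orthogonal matrices by Gaussian matrices. arXiv:1704.06641.
10. Z. Ling. The multivariate Berry–Esseen theorem with an absolute constant. arXiv:2611.02195.
11. B. Klartag, S. Sodin. Variations on the Berry–Esseen theorem. *Theory Probab. Appl.* 56, 2012.
12. B. Klartag. Power-law estimates for the central limit theorem for convex sets. *J. Funct. Anal.* 245, 2007.
13. S. Bobkov, G. Chistyakov, F. Götze. Rényi divergence and the central limit theorem. *Ann. Probab.* 47, 2019.
14. V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.* 14, 1961.
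15. S. Bobkov, F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* 163, 1999.
16. U. Haagerup, G. Pisier. Bounded linear operators between $C^*$-algebras. *Duke Math. J.* 71, 1993.
17. B. Efron. Tweedie's formula and selection bias. *J. Amer. Statist. Assoc.* 106, 2011.
18. J. Kahn, J. Komlós, E. Szemerédi. On the probability that a random $\pm1$-matrix is singular. *J. Amer. Math. Soc.* 8, 1995.
19. M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81, 1995.
20. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
21. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
22. M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6, 1996.
23. K. Ball. The reverse isoperimetric problem for Gaussian measure. *Discrete Comput. Geom.* 10, 1993.
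24. M. Raič. A multivariate Berry–Esseen theorem with explicit constants. *Bernoulli* 25, 2019.
25. M. Rudelson, R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* 61, 2008.
26. S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

## 5 Appendix

The Appendix contains all proofs.

### 5.1 Standard tools

Besides the inequalities of Hoeffding (with and without replacement), Anderson and Pinsker, we use the following facts.

**(F1) Concentration [19, 20].** Let $\xi$ be standard Gaussian, or have independent coordinates in $[-2,2]$. If $f$ is convex and $1$-Lipschitz, then $\mathbb P[|f(\xi)-\mathbb Ef(\xi)|>u]\le Ce^{-cu^2}$. In the Gaussian case $\operatorname{Var}f(\xi)\le1$. If $\xi$ is standard Gaussian or a vector of random signs, then $\mathbb P[|\xi^\top B\xi-\operatorname{tr}B|>u|B|]\le Ce^{-cu}$ for every square matrix $B$.

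**(F2) Gaussian matrix series [21].** Let $B_j$ be $a\times b$ matrices, let $g_j$ be independent standard Gaussians, and put $v=\max\{\|\sum B_jB_j^\top\|,\|\sum B_j^\top B_j\|\}$. Then $\mathbb P[\|\sum g_jB_j\|>u]\le(a+b)e^{-u^2/2v}$.

**(F3) Transportation [22].** Let $\zeta$ have density $\pi^{-k}e^{-|\theta|^2}$ on $\mathbb C^k$. For every law $\nu$ there is a coupling with $\zeta+u\sim\nu$ and $\mathbb E|u|^2\le\mathrm{KL}(\nu\,\|\,\mathrm{law}(\zeta))$.

**(F4) Gaussian perimeter [23, 24].** For convex $S\subseteq\mathbb R^k$, let $S^u$ be its closed $u$-neighborhood. Let $S^{-u}$ be the set of centers of closed $u$-balls contained in $S$. Then $\gamma(S^u\setminus S^{-u})\le Ck^{1/4}u$.

**(F5) Restricted isometry [25], [26, Theorem 12.31].** Let $B$ consist of $m'$ independent uniformly random rows of $\sqrt nH$, where $m'\ge Cs\ell^4$. With probability at least $1-n^{-\ell^3}$, every $s$-sparse $x$ satisfies $|Bx|^2\le2m'|x|^2$.

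### 5.2 Frames with added Gaussian noise

#### 5.2.1 Proof of Lemma 1

The Gram matrix of a frame is a projection of rank $k$. Hence $\sum_t|w_t|^2=\sum_{s,t}(w_s\cdot w_t)^2=k$ and $|w_s\cdot w_t|\le1$. This gives $\kappa^2\le k$, and Cauchy–Schwarz gives $\kappa^2\ge k^2/n^2$. Finally, $\kappa^2\ge\sum_t|w_t|^8\ge k^4/n^3$ by Jensen's inequality. $\square$

#### 5.2.2 The smoothed density

For $0<\rho<1$ put $\sigma^2=1-\rho^2$. Let $p_\rho$ be the density of $\rho Z+\sigma G$ with respect to $\gamma$, where $G$ is independent of $Z$. We write $\|\cdot\|_2$ for the norm of $L^2(\gamma)$ and $He$ for the monic Hermite polynomials. Define
$$P(x)=\sum_{t:\,w_t\ne0}|w_t|^4He_4\big(w_t\cdot x/|w_t|\big).$$

**Lemma 2.**

1. *We have $p_\rho=1-\rho^4P/12+\sum_{j\ge6}\rho^jP_j$, where $P_j$ has pure Hermite degree $j$ and does not depend on $\rho$.*
2. *There is a universal $\rho_0\in(0,1)$ such that $\|p_\rho\|_2^2\le\exp(C\rho^8\kappa^2)$ for all frames and all $\rho\le\rho_0$.*
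3. *If the frame is $\sigma$-regular, then $\|p_\rho\|_2^2\le\exp(C\kappa^2+n^{-2})$.*

**Proof.** Mehler's formula gives $p_\rho=\sum_\alpha\rho^{|\alpha|}\,\mathbb E[He_\alpha(Z)]\,He_\alpha/\alpha!$. For $\theta\in\mathbb C^k$, with the bilinear dot product, put
$$\Psi(\theta)=\sum_\alpha\mathbb E[He_\alpha(Z)]\frac{\theta^\alpha}{\alpha!}=\mathbb Ee^{\theta\cdot Z-\theta\cdot\theta/2}=\prod_t\psi(w_t\cdot\theta),\qquad\psi(z)=e^{-z^2/2}\cosh z .$$
Since $\psi(z)=1-z^4/12+O(z^6)$, part 1 follows. For $\zeta$ as in (F3), the monomials $\zeta^\alpha$ are orthogonal with squared norms $\alpha!$. Therefore
$$\|p_\rho\|_2^2=\mathbb E|\Psi(\rho\zeta)|^2.\tag{1}$$

*A smooth majorant.* For $z=x+iy$ we have $|\cosh z|^2=\cosh^2x-\sin^2y$ and $\cosh^2x\le e^{x^2}$. Hence
$$|\psi(z)|^2\le\exp\big(y^2-\sin^2y/\cosh^2x\big).\tag{2}$$
Fix a smooth $\omega:\mathbb C\to[0,1]$ that equals $1$ for $|z|\le\frac12$ and $0$ for $|z|\ge1$. Put $\varphi=\omega\log|\psi|^2+(1-\omega)y^2$. This function is smooth, and $\log|\psi|^2\le\varphi\le y^2$. Identifying real gradients with complex numbers, we have on all of $\mathbb C$
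$$\varphi(z)=\operatorname{Re}\Big(-\frac{z^4}6+\frac{2z^6}{45}\Big)+O(|z|^8),\qquad\nabla\varphi(z)=-\tfrac23\bar z^3+O(|z|^5),\qquad\|\nabla^2\varphi(z)\|\le C\min\{1,|z|^2\}.$$

Let $\Phi(\theta)=\sum_t\varphi(w_t\cdot\theta)$, so that $|\Psi|^2\le e^\Phi$ and $\|\nabla^2\Phi\|\le C$. The variables $z_t=\rho\,w_t\cdot\zeta$ satisfy $\mathbb Ez_t^4=\mathbb Ez_t^6=0$ and $\mathbb E\bar z_s^3z_t^3=6\rho^6(w_s\cdot w_t)^3$. Also $|\sum_ta_tw_t|\le|a|$ for every $a\in\mathbb C^n$, and $\sum_t|w_t|^{10}\le\sum_t|w_t|^8\le\kappa^2$. It follows that
$$\mathbb E\Phi(\rho\zeta)\le C\rho^8\kappa^2,\qquad\mathbb E|\nabla\Phi(\rho\zeta)|^2\le C\rho^6\kappa^2.\tag{3}$$

*An exponential moment.* Let $\Omega$ be a ball or all of $\mathbb C^k$. Let $\nu$ be the law of $\zeta$ reweighted by $1_\Omega(\rho\zeta)e^{\Phi(\rho\zeta)}$ and normalized, and take the coupling of (F3). Let $\mathcal R$ be the remainder of the first-order Taylor expansion of $\Phi(\rho\zeta+\rho u)$ at $\rho\zeta$. By (3),
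$$\begin{aligned}\log\mathbb E\big[1_\Omega(\rho\zeta)e^{\Phi(\rho\zeta)}\big]&=\mathbb E\Phi(\rho\zeta+\rho u)-\mathrm{KL}(\nu\,\|\,\mathrm{law}(\zeta))\\&\le\mathbb E\big[\Phi(\rho\zeta)+\rho|\nabla\Phi(\rho\zeta)||u|+\mathcal R-|u|^2\big]\\&\le C\rho^8\kappa^2+\mathbb E\big[\mathcal R-|u|^2/2\big].\end{aligned}\tag{4}$$
We always have $\mathcal R\le C\rho^2|u|^2$. Taking $\Omega=\mathbb C^k$ and using (1) proves part 2.

*Part 3, inside a ball.* Take $\Omega=\{|\theta|^2\le k\ell^3\}$. At any $\theta\in\Omega$, at most $k\ell^4$ indices have $|w_t\cdot\theta|^2>1/\ell$. Condition 1 then gives $\|\nabla^2\Phi\|\le C/\ell$ on $\Omega$. So $\mathcal R\le|u|^2/2$ when $\rho\zeta\in\Omega$.

When $\rho\zeta\notin\Omega$ we have $|u|\le2|\zeta|$, because $\rho(\zeta+u)\in\Omega$. The last expectation in (4) is thus at most $C\,\mathbb E[|\zeta|^2;\,|\zeta|^2>k\ell^3]\le n^{-3}$. The contribution of $\Omega$ to (1) is at most $\exp(C\kappa^2+n^{-3})$.

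*Part 3, outside the ball.* Write $\rho\zeta=a+ib$. We have $\rho^{-2}\ge1+\sigma^2$ and
$$\sin^2y/\cosh^2x\ge\max\{0,\sin^2y-x^2\}\ge(\sin^2y-x^2)/2.$$
By (2), the remaining contribution to (1) is at most
$$(\pi\rho^2)^{-k}\int_{\Omega^c}e^{-\mathcal E}\,da\,db,\qquad\mathcal E=\frac{|a|^2}2+\sigma^2|b|^2+\frac12\sum_t\sin^2(w_t\cdot b).$$
Outside $\Omega$, one of $|a|^2$ and $|b|^2$ exceeds $k\ell^3/2$. Together with Condition 2, this gives $\mathcal E\ge k\ell^2/2$. Hence $e^{-\mathcal E}\le e^{-k\ell^2/4}e^{-|a|^2/4-\sigma^2|b|^2/2}$, and the contribution is at most $(C/\sigma)^ke^{-k\ell^2/4}\le n^{-3}$. $\square$

### 5.3 Proof of Theorem 4.1

We first outline the argument. By Lemma 2, the leading non-Gaussian term of $p_\rho$ is a multiple of $P$. We construct a convex Lipschitz function correlated with a decoupled version of $P$. It is a supremum of convex quadratics, and there are two constructions, depending on the spectrum of $T$. We then add such functions over orthogonal subspaces and pass to sublevel sets.

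#### 5.3.1 Convex functions that detect a quartic

Let $B$ be a 4-tensor on $\mathbb R^k$ and $J\subset\{1,2,3,4\}$. Write $\|B\|_J$ for the operator norm of $B$ viewed as a matrix whose rows are indexed by the slots in $J$. Let $y=(y_1,y_2,y_3,y_4)$ be standard Gaussian in $(\mathbb R^k)^4$, write $B(y)=B(y_1,y_2,y_3,y_4)$, and define
$$\Gamma(B)=\sup\big\{|\mathbb E[F(y)B(y)]|:\ F\text{ convex and $1$-Lipschitz on }\mathbb R^{4k}\big\}.$$
This is a seminorm, and $\Gamma(B)\le|B|$ by (F1).

**Lemma 3.** *Let $k\le n$. Let $T$ be a symmetric 4-tensor on $\mathbb R^k$ that is positive semidefinite as an operator on $k\times k$ matrices. If $\|T\|_1\le1$ and $|T|^2\ge k/\ell^2$, then $\Gamma(T)\ge\ell^{-22}|T|$.*

**Proof.** Since $|T|^2\le k$, it suffices to show $\Gamma(T)\ge\ell^{-22}\sqrt k$. We start with two observations.

First, if $F$ is convex, $0\le F(y)\le\Lambda|y|^2$ and $|B|\le n$, then
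$$|\mathbb E[F(y)B(y)]|\le C\Lambda\big(\sqrt{k\ell}\,\Gamma(B)+n^{-2}\big).\tag{5}$$
To see this, take the supremum of the supporting affine functions of $F$ at points of the ball $|y|\le C\sqrt{k\ell}$. It is convex and $O(\Lambda\sqrt{k\ell})$-Lipschitz, lies between $0$ and $F$, and equals $F$ on the ball. Cauchy–Schwarz bounds the contribution of the complement of the ball.

Second, let $g,g'$ be independent standard Gaussian vectors in $\mathbb R^k$. There is $L=C\ell$ such that $\mathbb P[|g|^2>Lk]\le n^{-100}$ and
$$\max\{\|B\|_3,\|B\|_4,\|B\|_{13},\|B\|_{23}\}\le4\quad\Longrightarrow\quad\mathbb P\big[\|B(g,g',\cdot,\cdot)\|>L/2\big]\le n^{-100}.\tag{6}$$
Indeed, apply (F2) in $g'$. Its parameter $\sqrt v$ is the larger of the norms of $B(g,\cdot,\cdot,\cdot)$ with the slots split as $3|24$ and as $23|4$. Apply (F2) in $g$ to these two matrices. Their parameters are $\max\{\|B\|_3,\|B\|_{13}\}$ and $\max\{\|B\|_{23},\|B\|_4\}$. Note that (6) needs no bound on $\|B\|_{12}$.

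Below, events of probability $O(n^{-100})$ change the expectations by at most $1/n$. This follows from Cauchy–Schwarz, since all the integrands have $L^2$-norm at most $n^{10}$.

*Step 1: splitting $T$.* Write $T=\sum_j\lambda_jQ_j\otimes Q_j$, where $\lambda_j>0$ and the $Q_j$ are orthonormal symmetric matrices. Then $\|\sum_j\lambda_j^2Q_j^2\|=\|T\|_1^2\le1$. Put
$$B=\sum_{\lambda_j>1}\lambda_jQ_j\otimes Q_j .$$
The same formula gives $\|B\|_i\le1$ for each single slot $i$. For matrices $M,M'$, with all sums over $\lambda_j>1$,
$$\sum\lambda_j\langle M',Q_jMQ_j\rangle\le\Big(\sum\lambda_j|Q_jM'|^2\Big)^{1/2}\Big(\sum\lambda_j|MQ_j|^2\Big)^{1/2}\le|M'||M|,$$
because $\lambda_j\le\lambda_j^2$. Thus $\|B\|_{13}=\|B\|_{23}\le1$.

Now define
$$T'_{abcd}=T_{abcd}-B_{abcd}-B_{acbd}-B_{adbc}.$$
This tensor is symmetric, and $\|T'\|_1\le4$. Since $\|T-B\|_{12}\le1$, we also have $\|T'\|_{12}\le3$. So (6) applies to both $B$ and $T'$.

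*Step 2: the case $|B|\ge\ell^{-10}\sqrt k$.* View $B$ as a positive semidefinite operator on matrices. Put $Y=y_1y_2^\top+y_3y_4^\top$ and
$$F(y)=L|y|^2+\sup_{M:\ \|BM\|\le L}\big(2\langle BM,Y\rangle-\langle BM,M\rangle\big).$$
For every admissible $M$ we have $|2\langle BM,Y\rangle|\le L|y|^2$. So $F$ is a supremum of convex quadratics, and $0\le F\le2L|y|^2$.

By (6), the choice $M=Y$ is admissible with probability at least $1-2n^{-100}$. It is then optimal, and $F=L|y|^2+\langle BY,Y\rangle$. The only term of this polynomial that is odd in each $y_i$ is $2B(y)$. Hence
$$\mathbb E[F(y)T(y)]\ge2\langle B,T\rangle-1/n=2|B|^2-1/n .$$
By (5), $\Gamma(T)\ge c\,\ell^{-43/2}\sqrt k$, which suffices.

*Step 3: the case $|B|<\ell^{-10}\sqrt k$.* Here $|T'|^2\ge k/(2\ell^2)$. Put $\tau=1/(256L^4\ell^2)$ and
$$F(y)=\frac{|y|^2}2+\sup_{a,b:\ \|T'(a,b,\cdot,\cdot)\|\le L}\Big(\tau\,T'(a,b,y_3,y_4)-\frac{|a-y_1|^2+|b-y_2|^2}2\Big).$$
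For fixed admissible $a,b$, the whole expression is an affine function of $(y_1,y_2)$ plus a quadratic form in $(y_3,y_4)$. The form is nonnegative because $\tau L\le\frac12$. So $F$ is convex, and $0\le F\le|y|^2$.

The supremum is attained. Wherever $F$ is differentiable, any maximizer $(a,b)$ gives $\nabla_{y_4}F=y_4+\tau T'(a,b,y_3,\cdot)$. Put $z=T'(y_1,y_2,y_3,\cdot)$. Gaussian integration by parts in $y_4$ yields
$$\mathbb E[F(y)T'(y)]=\tau\,\mathbb E\,T'(a,b,y_3,z).\tag{7}$$

With probability $1-O(n^{-100})$ we have
$$|y_i|^2\le Lk,\qquad\|T'(y_i,y_j,\cdot,\cdot)\|\le L\quad(i\ne j),\qquad\|T'(\cdot,\cdot,y_3,z)\|\le L^2.\tag{8}$$
Only the last bound needs comment. Condition on $y_2,y_3$ with $\|T'(y_2,y_3,\cdot,\cdot)\|\le L$. Then $z$ is a centered Gaussian vector with covariance at most $L^2I$. Anderson's inequality lets us replace $z$ by $Lg$ with $g$ independent, and (6) applies.

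Assume (8), and put $h^2=|a-y_1|^2+|b-y_2|^2$. For every matrix $M$,
$$|a^\top Mb-y_1^\top My_2|\le\|M\|\big(2\sqrt{Lk}\,h+h^2/2\big).\tag{9}$$
The pair $(y_1,y_2)$ is admissible. Comparing it with the maximizer, and using (9) for $M=T'(\cdot,\cdot,y_3,y_4)$, we get
$$h^2/2\le\tau L\big(2\sqrt{Lk}\,h+h^2/2\big).$$
Hence $h\le8\tau L\sqrt{Lk}\le4\sqrt{Lk}$. Now (9) for $M=T'(\cdot,\cdot,y_3,z)$ gives
$$T'(a,b,y_3,z)\ge|z|^2-32\tau L^4k=|z|^2-\frac k{8\ell^2}.$$

When (8) fails, we still have $|T'(a,b,y_3,z)|\le L|y_3||z|$. Since $\mathbb E|z|^2=|T'|^2$, the quantity (7) is at least $\tau k/(4\ell^2)\ge ck\ell^{-8}$. By (5), $\Gamma(T')\ge c\,\ell^{-17/2}\sqrt k$. Finally,
$$\Gamma(T)\ge\Gamma(T')-3|B|\ge\ell^{-9}\sqrt k.\qquad\square$$

#### 5.3.2 Arbitrary frames

Define
$$\mathcal D(Z)=\sup\big\{|\mathbb Ef(Z)-\mathbb Ef(G)|:\ f\text{ convex and $1$-Lipschitz}\big\}.$$

**Lemma 4.** *Every frame satisfies $\mathcal D(Z)\ge c\,\ell^{-66}\min\{1,\,k/n+k^2/n^{3/2}\}$. If $k\ge2n^{3/4}$, then also $\mathcal D(Z)\ge c\,\ell^{-66}(k/n^{3/4})^{1/2}$.*

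**Proof.** *Choosing a subspace.* Projecting the frame onto a nonzero subspace $E$ gives a frame of $E$ and does not increase $\mathcal D$. Its tensor $T_E$ is the restriction of $T$ to $E$. Write $\kappa_E=|T_E|$, and choose $E$ to minimize
$$\log\kappa_E^2-\frac{8\ell}k\dim E .$$
By Lemma 1, this quantity is at most $-7\ell$ for $E=\mathbb R^k$, and at least $-6\ell$ if $\dim E\le k/2$. So $k'=\dim E$ exceeds $k/2$.

Let $v\in E$ be a unit vector. If $k'\ge2$, minimality gives
$$\kappa_E^2\,e^{-8\ell/k}\le\kappa_{E\cap v^\perp}^2\le\kappa_E^2-|T_E(v,\cdot,\cdot,\cdot)|^2 .$$
Hence $\|T_E\|_1^2\le8\ell\kappa_E^2/k'$, which also holds trivially if $k'=1$. Lemma 3, applied to a multiple of $T_E$, gives $\Gamma(T_E)\ge\ell^{-22}\kappa_E$.

We now work in $E$ and drop the subscript. By Lemma 1, the first claim will follow from $\mathcal D(Z)\ge c\,\ell^{-66}\min\{1,\kappa\}$.

*Undoing the decoupling.* For uniform $s\in\{-1,1\}^4$ put $x_s=\frac12\sum_is_iy_i$. The addition formula for Hermite polynomials gives
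$$\mathbb E_s\big[s_1s_2s_3s_4\,P(x_s)\big]=\tfrac32\,T(y).$$
So there are a fixed $s$ and a convex $1$-Lipschitz $F$ with $|\mathbb E[F(y)P(x_s)]|\ge\ell^{-22}\kappa$.

The vector $y$ is an isometric image of the standard Gaussian vector $x_s$ plus an independent vector. Therefore $f(x)=\mathbb E[F(y)\mid x_s=x]$ is convex and $1$-Lipschitz, and
$$|\mathbb E[f(G)P(G)]|\ge\ell^{-22}\kappa .$$

*Suppressing higher degrees.* Put $\rho_1=\rho_0\min\{1,\kappa^{-1/4}\}$. Part 2 of Lemma 2 gives $\|p_{\rho_1}-1\|_2\le C\rho_1^4\kappa$. Let $\rho=\beta\rho_1$ with $\beta\le1$. The terms of degree at least $6$ in $p_\rho$ then have total norm at most $C\beta^6\rho_1^4\kappa$. Since $\operatorname{Var}f(G)\le1$, part 1 of Lemma 2 gives
$$|\mathbb Ef(\rho Z+\sigma G)-\mathbb Ef(G)|\ge\rho_1^4\kappa\Big(\frac{\beta^4}{12\ell^{22}}-C\beta^6\Big).$$
For $\beta^2=c\,\ell^{-22}$ with $c$ small, this is at least a constant times $\ell^{-66}\min\{1,\kappa\}$. The function $x\mapsto\mathbb Ef(\rho x+\sigma G)$ is convex and $1$-Lipschitz, and has the same Gaussian mean as $f$. This proves the first claim.

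*Amplifying.* Let $k\ge2n^{3/4}$, and split $\mathbb R^k$ into $j\ge ck/n^{3/4}$ orthogonal subspaces of dimension at least $n^{3/4}$. On each, the first claim provides a convex $1$-Lipschitz function whose two means differ by at least $c\,\ell^{-66}$. Some $j'\ge j/2$ of these differences have the same sign. The sum of the corresponding functions, divided by $\sqrt{j'}$, is convex and $1$-Lipschitz. It proves the second claim. $\square$

#### 5.3.3 From convex functions to convex sets

**Lemma 5.** *For any frame and any $\Sigma$, if $\Delta:=\Delta(Z,G_\Sigma)\le1-\delta$, then $\mathcal D(Z)\le C_\delta\,\Delta\log(2/\Delta)$.*

**Proof.** For a unit vector $v$, the slab $\{|v\cdot x|\le\sqrt{2/\delta}\}$ contains $Z$ with probability at least $1-\delta/2$. So it contains $G_\Sigma$ with probability at least $\delta/2$. This forces $\|\Sigma\|\le C_\delta$.

Let $f$ be convex and $1$-Lipschitz, or let $f(x)=x^\top Mx$ with $M\succeq0$ and $|M|\le1$. By (F1), each of $f(Z)$ and $f(G_\Sigma)$ deviates from its mean by more than $u$ with probability at most $Ce^{-c_\delta u}$. Sublevel sets of $f$ are convex, so the two distribution functions differ by at most $\Delta\le1-\delta$.

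Evaluating the distribution functions midway between the two means shows that the means differ by at most $C_\delta$. Integrating the difference of the distribution functions then gives
$$|\mathbb Ef(Z)-\mathbb Ef(G_\Sigma)|\le\int_{\mathbb R}\min\{\Delta,\,C_\delta e^{-c_\delta|u|}\}\,du\le C_\delta\,\Delta\log(2/\Delta).$$
Taking for $M$ the normalized positive and negative parts of $\Sigma-I$, we get $|\Sigma-I|\le C_\delta\Delta\log(2/\Delta)$. For $1$-Lipschitz $f$,
$$|\mathbb Ef(G_\Sigma)-\mathbb Ef(G)|\le|\Sigma^{1/2}-I|\le|\Sigma-I|.$$
The triangle inequality finishes the proof. $\square$

We can now prove Theorem 4.1. If $A$ has rank less than $k$, its range is a convex set of Gaussian measure zero, and the distance is $1$. Otherwise, applying $(AA^\top)^{-1/2}$ to both vectors reduces the problem to a frame.

For the first assertion we may assume $\Delta\le\frac12$. Lemmas 4 and 5 give
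$$\Delta\log(2/\Delta)\ge c\,\ell^{-66}\min\{1,\,k/n+k^2/n^{3/2}\}.$$
In particular $\Delta\ge n^{-2}$, so $\log(2/\Delta)\le3\ell$ and the assertion follows.

For the second assertion, suppose that $\Delta\le1-\delta$. Lemma 5 gives $\mathcal D(Z)\le C_\delta$. Lemma 4 then bounds $k$ by $n^{3/4}\ell^{132}$ times a constant depending only on $\delta$. $\square$

### 5.4 Proof of Theorem 4.2

Lemma 2 controls $Z$ after noise is added, so it remains to remove the noise. The noise has length about $\sigma\sqrt k$, but we show that it costs only a neighborhood of width $O(\sigma\sqrt\ell)$. The reason is that a conditional mean of points of a convex set stays in that set.

We may assume $\kappa\le c$ and $\sigma k^{1/4}\le1$. Put $\rho^2=1-\sigma^2$. By part 3 of Lemma 2,
$$\chi:=\|p_\rho-1\|_2\le C(\kappa+1/n)\le1 .$$
Adding the same noise twice produces $Y=\rho^2Z+sG$, where $s^2=1-\rho^4\le2\sigma^2$. So $Y$ is within $\chi$ of $G$ in total variation. By Pinsker's inequality, $\rho^{\pm2}G$ is within $C\sigma^2\sqrt k\le C\sigma k^{1/4}$ of $G$. Hence both vectors $\rho^{\pm2}Y$ are within $\chi+C\sigma k^{1/4}$ of $G$ in total variation.

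Put $u=5\sigma\sqrt\ell$. By (F4) and $\sigma\ge1/n$, it suffices to prove that every convex $S$ satisfies
$$\mathbb P[\rho^{-2}Y\in S^{-u}]-\frac1n\ \le\ \mathbb P[Z\in S]\ \le\ \mathbb P[\rho^2Y\in S^u]+\frac2n.\tag{10}$$

If $Z\notin S$, there is a unit vector $e$, depending only on $Z$, with $e\cdot x\le e\cdot Z$ for all $x\in S$. Then $\rho^{-2}Y\in S^{-u}$ forces $e\cdot G\le-u\rho^2/s\le-2\sqrt\ell$. This has probability at most $1/n$, which proves the left inequality.

For the right inequality, assume $\mathbb P[Z\in S]>0$. Let $f\le p_\rho$ and $g$ be the $\gamma$-densities of $\rho Z+\sigma G$ and of $Y$, both restricted to the event $Z\in S$. Then $g(y)=\mathbb Ef(\rho y+\sigma G)$.

We differentiate $g$ in two ways, first as a finite Gaussian mixture and then through this formula:
$$\frac{\rho^2}{s^2}\big(\bar z(y)-\rho^2y\big)=\nabla\log g(y)=\frac\rho\sigma\,\mu(y).\tag{11}$$
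Here
$$\bar z(y)=\mathbb E[Z\mid Y=y,\ Z\in S]\in S,\qquad\mu(y)=\frac{\mathbb E[Gf(\rho y+\sigma G)]}{g(y)}.$$

Put $g_2(y)=\mathbb Ef(\rho y+\sigma G)^2$, and call $y$ good if $g_2(y)\le n^2g(y)^2$. For good $y$ and any unit vector $e$, Jensen's inequality and Cauchy–Schwarz give
$$\exp\big(\sqrt\ell\;e\cdot\mu(y)\big)\le\frac{\mathbb E\big[\exp(\sqrt\ell\,e\cdot G)f(\rho y+\sigma G)\big]}{g(y)}\le n\exp(\ell)=\exp(2\ell).$$
So $|\mu(y)|\le2\sqrt\ell$. By (11), $\operatorname{dist}(\rho^2y,S)\le4\sigma\sqrt\ell/\rho\le u$.

At all other points $g<\sqrt{g_2}/n$. These points contribute at most $\|f\|_2/n\le2/n$ to $\int g\,d\gamma=\mathbb P[Z\in S]$. This proves (10). $\square$

### 5.5 Proof of Theorem 4.3

We show that the normalized frame is $\sigma$-regular for
$$\sigma=\sqrt d\,k\,\ell^8/n\in[1/n,\,1/2],$$
and we bound its $\kappa$. We repeatedly use $dk\le n^{7/8}$. Each of the finitely many events imposed below fails with probability at most $n^{-11}$.

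Index coordinates by $\mathbb F_2^{\log_2n}$, so that $\sqrt nH_{it}=(-1)^{i\cdot t}$. Let $\xi$ and $r$ be the diagonals of $D_2$ and $D_3$. Let $u_j$ and $v_t$ be the rows of $U=HD_1X$ and $V=HD_2U$. Both matrices have orthonormal columns. With $h_t=((-1)^{i\cdot t})_{i\in R}$,
$$q=\sum_tr_t\tilde w_t,\qquad\tilde w_t=h_t\otimes v_t,\qquad\Sigma=\sum_t\tilde w_t\tilde w_t^\top .$$

*Step 1: typical events.* By Hoeffding's inequality we may assume
$$\max_{j,a}|U_{ja}|,\ \max_{t,a}|V_{ta}|\le C\sqrt{\ell/n},\qquad|h_s\cdot h_t|\le C\sqrt{m\ell}\quad(s\ne t).\tag{12}$$

The $(i,i')$ block of $\Sigma$ is $\sum_j\xi_j\xi_{j+i+i'}\,u_ju_{j+i+i'}^\top$. It equals $I_d$ when $i=i'$. Otherwise each entry is a sum of $n/2$ independent signs, one for each pair $\{j,j+i+i'\}$, with coefficients at most $C\ell/n$. Hoeffding's inequality gives the stated $\epsilon$.

We may also assume that, for all $J$ and all $\theta\in\mathbb R^m$,
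$$\sum_{t\in J}(h_t\cdot\theta)^2\le C(m+|J|\ell^4)\,|\theta|^2.\tag{13}$$
To see this, put $s_0=\max\{1,\lfloor cm/\ell^4\rfloor\}$. We claim that $|\sum_tx_th_t|^2\le4m|x|^2$ for all $s_0$-sparse $x$. This is trivial if $s_0=1$. Otherwise, realize $R$ as the first $m$ distinct values in a sequence of independent uniform rows. They occur among the first $2m$ terms, except with probability at most $(4m/n)^m$, and (F5) applies. Cutting $J$ into pieces of size at most $s_0$ and taking adjoints gives (13).

From now on we fix $R$ and $D_1$ satisfying these bounds. Probabilities refer to $\xi$.

*Step 2: one direction.* Fix $\Theta\in\mathbb R^{m\times d}$ with $|\Theta|=1$, and put $a_t=\Theta^\top h_t$. Then $\tilde w_t\cdot\Theta=a_t\cdot v_t$ and $\sum_t|a_t|^2=n$.

Let $J=\{t:|a_t|^2>\ell^5\}$. Applying (13) to the columns of $\Theta$ gives
$$\sum_{t\in J}|a_t|^2\le Cm+\frac C\ell\sum_{t\in J}|a_t|^2,\qquad\text{hence}\qquad\sum_{t\in J}|a_t|^2\le2Cm.\tag{14}$$

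For $t\notin J$ we have $\tilde w_t\cdot\Theta=(K\xi)_t$. Here $K$ is the matrix with rows indexed by $J^c$ and entries $K_{tj}=H_{tj}\,(a_t\cdot u_j)$. It does not depend on $\xi$, and it satisfies
$$|K|^2=1-O(m/n),\qquad\sum_jK_{tj}^2\le\frac{\ell^5}n,\qquad K_{tj}^2\le\frac{Cd\ell^6}{n^2},\qquad\|K\|^2\le\frac{Cd\ell^6}n.\tag{15}$$
The first two bounds follow from $\sum_jK_{tj}^2=|a_t|^2/n$ and (14). The third follows from (12). For the last, $(Kx)_t$ is the product of $a_t$ with row $t$ of $H\operatorname{diag}(x)U$, so $|Kx|^2\le\ell^5\sum_jx_j^2|u_j|^2$.

*Step 3: the covariance, Condition 1 and $\kappa$.* By (F1) and (15), $\big||K\xi|-1\big|\le\frac1{20}$ except with probability $C\exp(-cn/(d\ell^6))$. We may therefore assume this for all $\Theta$ in a $\frac1{10}$-net of the unit sphere, of size at most $21^k$.

By (12) and (14), the indices in $J$ contribute only $O(k\ell/n)$ to $\sum_t(\tilde w_t\cdot\Theta)^2$. So $|\Sigma^{1/2}\Theta|\in[0.9,1.1]$ on the net, which implies $\frac12I\preceq\Sigma\preceq2I$.

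Define the frame $w_t=\Sigma^{-1/2}\tilde w_t$. For any set $J'$ of at most $k\ell^4$ indices, (12) and (13) give
$$\sum_{t\in J'}(w_t\cdot b)^2\le\frac{Cd\ell}n\,(m+k\ell^8)\,|b|^2\le|b|^2/\ell .$$
This is Condition 1.

Next, $\kappa\le\|\Sigma^{-1/2}\|^4\,|\sum_t\tilde w_t^{\otimes4}|$. Separating the terms with $s=t$, and using (12) and $\sum_{s,t}(v_s\cdot v_t)^2=d$, we obtain
$$\kappa^2\le16\sum_{s,t}(h_s\cdot h_t)^4(v_s\cdot v_t)^4\le C\ell^4\Big(\frac{k^4}{n^3}+\frac{dk^2}{n^2}\Big).\tag{16}$$

*Step 4: one frequency.* Fix a unit $\Theta$ and a number $\lambda>0$ with
$$\frac{k\ell^3}4\le\lambda^2\le\frac{2k\ell^2}{\sigma^2}=\frac{2n^2}{dk\ell^{14}}.\tag{17}$$
Let $\mathcal B$ be the set of sign vectors $\xi$ with $\sum_{t\notin J}\sin^2(\lambda(K\xi)_t)\le4k\ell^2$. We claim that
$$\mathbb P[\xi\in\mathcal B]\le Ce^{-ck\ell^2}.\tag{18}$$

Put $\alpha=\min\{1,\,n/(\ell^6\lambda^2)\}$ and $\nu=\alpha\lambda^2$. By (15) and (17),
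$$\frac{k\ell^3}4\le\nu\le\frac n{\ell^6},\qquad\frac\nu{\lambda^2\|K\|^2}\ge ck\ell^2.\tag{19}$$

Select each index independently with probability $\alpha$, and obtain $\xi'$ from $\xi$ by resampling the selected signs. Given the selected set and the other signs, $\xi$ and $\xi'$ are independent and identically distributed. Hence
$$\mathbb P[\xi\in\mathcal B]^2\le\mathbb P[\xi\in\mathcal B,\ \xi'\in\mathcal B].$$
Put $y=\lambda K(\xi-\xi')$. Since $|\sin(a-b)|\le|\sin a|+|\sin b|$, the event on the right implies
$$\sum_t\sin^2y_t\le16k\ell^2.\tag{20}$$

The coordinates of $\xi-\xi'$ are independent and symmetric, with variance $2\alpha$. By (15), $\nu\le\mathbb E|y|^2\le2\nu$ and $\mathbb Ey_t^2\le2/\ell$. By (15) and (17), each independent summand of $y_t$ has square at most $1/\ell$. Therefore $\mathbb Ey_t^4\le(7/\ell)\,\mathbb Ey_t^2$.

Let $g(y)$ be the Euclidean distance from $y$ to the cube $[-\frac12,\frac12]^{J^c}$. Then
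$$\mathbb Eg(y)^2\le\sum_t\mathbb Ey_t^4\le14\nu/\ell.$$
Both $|y|$ and $g(y)$ are convex $\lambda\|K\|$-Lipschitz functions of $\xi-\xi'$. By (F1) and (19), except with probability $Ce^{-ck\ell^2}$,
$$|y|\ge0.9\sqrt\nu\qquad\text{and}\qquad g(y)\le0.2\sqrt\nu .$$

The coordinates of $y$ with $|y_t|>1$ have total Euclidean norm at most $2g(y)$. So on this event the remaining coordinates have norm at least $\sqrt\nu/2$. Since $\sin^2x\ge x^2/2$ on $[-1,1]$, we get
$$\sum_t\sin^2y_t\ge\nu/8>16k\ell^2.$$
Thus (20) has probability at most $Ce^{-ck\ell^2}$, and (18) follows.

*Step 5: Condition 2.* The vectors $\lambda\Theta$ allowed by (17) form a shell of radius at most $n$. This shell has a $1$-net of size at most $(3n)^k=e^{O(k\ell)}$. By (18) and a union bound, we may assume that the function
$$x\longmapsto\Big(\sum_t\sin^2(\tilde w_t\cdot x)\Big)^{1/2}$$
is at least $2\ell\sqrt k$ on the net. It is $\sqrt2$-Lipschitz because $\Sigma\preceq2I$. Hence it is at least $\ell\sqrt k$ on the whole shell.

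If $k\ell^3/2\le|b|^2\le k\ell^2/\sigma^2$, then $x=\Sigma^{-1/2}b$ lies in the shell and $w_t\cdot b=\tilde w_t\cdot x$. This proves Condition 2.

The frame is therefore $\sigma$-regular. Theorem 4.2 and (16) give
$$\Delta(q,G_\Sigma)=\Delta(Z,G)\le C\Big(\ell^2\frac{k^2}{n^{3/2}}+\ell^2\frac{\sqrt d\,k}n+\ell^{17/2}\frac{\sqrt d\,k^{5/4}}n\Big),$$
which is at most the stated $\eta$. $\square$
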